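# The limits of self-correcting geometry for quadratic interpolation models in derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free trust-region algorithm of Scheinberg and Toint uses geometry steps only in its criticality test, and is known to converge if its model Hessians remain bounded. We show that this assumption cannot be dropped for quadratic interpolation models. From a poised but ill-conditioned starting set, the algorithm may converge to a non-stationary point of a smooth function of two variables, although all models are convex, all iterations are successful and all steps nearly minimize the model. We then determine how far the assumption can be weakened. Suppose that there are at least three variables, that the objective is bounded below and has a Lipschitz gradient, that steps need only satisfy the Cauchy condition, and that the radii and their expansion factors are bounded. Then a nondecreasing bound $M_k$ on the Hessians guarantees that a subsequence of gradients tends to zero if and only if $\sum_k 1/(M_k\log M_k)$ diverges. The classical trust-region condition $\sum_k1/M_k=\infty$ is therefore insufficient. The logarithm is the worst-case duration of self-correction, which we bound independently of the initial geometry.

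**Keywords:** derivative-free optimization, self-correcting geometry, unbounded model Hessians, counterexamples.

## 1 Introduction

Model-based methods for derivative-free optimization minimize, within a trust region, a polynomial that interpolates the objective function. Most of them spend some evaluations on keeping the interpolation set well poised (see Conn, Scheinberg and Vicente, 2009). Prompted by the experiments of Fasano, Morales and Nocedal (2009), Scheinberg and Toint (2009) showed that these evaluations can be confined to a criticality test, because unsuccessful trial points themselves repair the geometry when the radius is small. This mechanism was later used for constrained problems by Gratton, Toint and Tröltzsch (2011) and Sampaio and Toint (2015).

The theorem of Scheinberg and Toint assumes that the model Hessians $H_k$ are uniformly bounded. This is automatic for linear models. For quadratic interpolation, however, $H_k$ depends on the very geometry that the algorithm has ceased to enforce. One may thus ask whether self-correction also keeps the Hessians under control and, if not, how fast they may be allowed to grow.

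For methods using exact gradients, the second question has a classical answer. If $1+\|H_k\|\le M_k$ for a nondecreasing sequence $\{M_k\}$, convergence follows from

$$\sum_k \frac1{M_k}=\infty \tag{1.1}$$

(see Powell, 1984, Toint, 1988, and Chapter 8 of Conn, Gould and Toint, 2000). Leconte and Orban (2023) and Diouane, Habiboullah and Orban (2024) give complexity bounds and worst-case examples with growing Hessians. Scheinberg and Toint mention (1.1) in their final section as a possible extension of their theory. The closest quantitative results on geometry that we know are those of Chaudhry and Scheinberg (2025), who bound the number of consecutive exchanges when new points maximize Lagrange polynomials, and of Chaudhry, Scheinberg and Sun (2026), who also make use of rejected trial points. Both papers retain geometry steps and assume bounded Hessians.

We answer the first question negatively. We also show that, in dimension $n\ge3$ and under standard restrictions on the radii, the exact replacement for (1.1) is

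$$\sum_k\frac1{M_k\log M_k}=\infty. \tag{1.2}$$

Growth of order $k$ is thus harmless, while growth of order $k\log k$ may cause failure, even on an analytic strongly convex function. In the classical examples the Hessians can be prescribed at will. Ours must instead be produced by interpolating a single function on the sets selected by the algorithm's own exchange rules.

Section 2 recalls the algorithm, and Section 3 contains the two examples. Section 4 bounds the duration of self-correction, from which the sufficiency of (1.2) is deduced in Section 5. Section 6 discusses the results.

## 2 Interpolation models and the self-correcting algorithm

### 2.1 Quadratic interpolation

We wish to minimize $f:\mathbb R^n\to\mathbb R$. A generic point is written $\xi=(\xi_1,\dots,\xi_n)$, the coordinate vectors are $e_i$, and $\mathcal B(x,\Delta)$ is the closed Euclidean ball with centre $x$ and radius $\Delta$.

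A set $\mathcal Y$ of $p+1=\frac12(n+1)(n+2)$ points is *poised* if no nonzero polynomial of degree at most two vanishes on it. Each $y\in\mathcal Y$ then has a Lagrange polynomial $\ell_y$, equal to one at $y$ and to zero on the rest of $\mathcal Y$. The quadratic interpolant of $f$ is $\sum_y f(y)\ell_y$. The set is $\Lambda$-*poised* in a ball if all $|\ell_y|$ are at most $\Lambda$ there.

### 2.2 The algorithm

At iteration $k$, the model $m_k$ is the quadratic interpolant on a set $\mathcal Y_k$ containing the iterate $x_k$. We write $g_k=\nabla m_k(x_k)$ and $H_k=\nabla^2m_k$. The trial point $x_k^+$ must satisfy the Cauchy condition

$$m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm C}\|g_k\|\min\left[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right], \tag{2.1}$$

and the *weight* of $y\in\mathcal Y_k$ is

$$\omega(y)=\|y-x_k^+\|^2\,|\ell_y(x_k^+)|.$$

The following is Algorithm 2 of Scheinberg and Toint (2009) with quadratic models. We read their Step 1c as resetting the radius only when a new model has been computed. Quantities not mentioned in a step are unchanged.

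> **Algorithm 1: The self-correcting algorithm**
>
> **Step 0: Initialization.** A poised set $\mathcal Y_0\ni x_0$ is given, with parameters $\Delta_0,\epsilon_0,\theta>0$, $\ \eta,\mu,\kappa_{\rm C}\in(0,1)$, $\ 0<\gamma_1\le\gamma_2<1$, $\ \beta\ge1$ and $\Lambda>1$. Set $k=i=0$ and let $v_0$ be a dummy value.
>
> **Step 1: Criticality test.** While $\|g_k\|<\epsilon_i$, do the following. Set $\epsilon_{i+1}=\mu\|g_k\|$ and increment $i$. Replace $\mathcal Y_k$ by a $\Lambda$-poised subset of $\mathcal B(x_k,\epsilon_i)$ containing $x_k$, recompute $m_k$, and set $v_i=x_k$ and $\Delta_k=\theta\|g_k\|$.
>
> **Step 2: Trial point.** Choose $x_k^+\in\mathcal B(x_k,\Delta_k)$ satisfying (2.1).
>
> **Step 3: Evaluation.** Compute $\rho_k=[f(x_k)-f(x_k^+)]/[m_k(x_k)-m_k(x_k^+)]$.
>
> **Step 4: Update.** Execute the first applicable case, skipping 4b and 4c if $x_k=v_i$ and $\Delta_k>\epsilon_i$.
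>
> **4a (success).** If $\rho_k\ge\eta$, set $x_{k+1}=x_k^+$, choose $\Delta_{k+1}\ge\Delta_k$, and replace a point of $\mathcal Y_k$ of largest weight by $x_k^+$.
>
> **4b.** If $\mathcal F_k=\{y\in\mathcal Y_k:\|y-x_k\|>\beta\Delta_k,\ \ell_y(x_k^+)\ne0\}$ is non-empty, replace one of its points by $x_k^+$.
>
> **4c (self-correction).** If $\mathcal C_k=\{y\in\mathcal Y_k\setminus\{x_k\}:\|y-x_k\|\le\beta\Delta_k,\ |\ell_y(x_k^+)|>\Lambda\}$ is non-empty, replace one of its points by $x_k^+$.
>
> **4d.** Otherwise choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.
>
> **Step 5.** Update the model, increment $k$ and return to Step 1.

A *run* is an infinite sequence of such iterations with poised sets. A *restart* occurs when the loop in Step 1 is entered. Scheinberg and Toint suggest removing an eligible point of largest weight in Steps 4b and 4c. Our examples follow this suggestion, while our upper bounds hold for any choice.

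## 3 Why controlling curvature is necessary

Both examples apply to arbitrary values of the parameters and to any rule for choosing the radius in Step 4a.

### 3.1 Example 1

In the first example, three collinear points stay in the interpolation set forever. Their line acts as a barrier: the model's curvature blows up as the iterates approach it, and they never cross it.

**Theorem 3.1** *Let $n=2$ and $\delta\in(0,1)$. There exist a compactly supported $C^\infty$ function $f$, equal near the origin to a positive multiple of $\xi_2+\xi_1^2$, a poised starting set, and a run of Algorithm 1 without restarts, such that every iteration is successful, every model is strictly convex,*

$$m_k(x_k)-m_k(x_k^+)\ge(1-\delta)\big[m_k(x_k)-\min_{\mathbb R^2}m_k\big] \tag{3.1}$$

*for all $k$, $\|H_k\|=O(k^2)$, and the iterates converge to the non-stationary point $0$.*

**Proof.** For a small $r>0$, let the *fixed points* be $(t,0)$ with $t\in\{-4r,-r,2r\}$. Let $f$ be smooth and compactly supported, with $f=\xi_2+\xi_1^2$ near the origin and $f(t,0)=\frac12(1+t^2)$ at the fixed points.

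On the half-plane $\xi_2>0$ we use the coordinates $(X,U)$ and $z=(a,b)$ defined by

$$X=\xi_1/\xi_2=a-b+\tfrac12,\qquad U=1/\xi_2=a+b,$$

and we put $|z|^2=a^2+b^2$. The map $G(a,b)=(b,a+1)$ sends $(X,U)$ to $(-X,U+1)$, so its orbits converge to $\xi=0$. We construct a run that repeats itself, up to $G$, every three iterations.

*The model.* Let $\mathcal Y$ consist of the fixed points and three points $y_1,y_2,y_3$ of the half-plane, close to $\xi=0$ and not collinear in the $z$-plane. Let $\lambda_i(z)$ be their barycentric coordinates in that plane. A quadratic vanishing at the fixed points is $\xi_2^2$ times an affine function of $z$. Hence $\mathcal Y$ is poised and $\ell_{y_i}=(U_i/U)^2\lambda_i$.

Subtracting from $2ab$ its affine interpolant at the $y_i$ gives a function

$$E(z)=2(a-a_0)(b-b_0)+\text{constant}$$

that vanishes at these three points. The product $\xi_2^2E$ is a quadratic in $\xi$, equal to $\frac12(1-\xi_1^2)$ when $\xi_2=0$. The model is therefore $m=\xi_2+\xi_1^2+\xi_2^2E$. Define

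$$F=X^2-U=(a-b)^2-2b+\tfrac14,\qquad z_*=G(a_0,b_0),\qquad d=X_*^2+E(z_*).$$

Then $F+E=|z-z_*|^2-U_*+d$ and $m=(2U+F+E)/U^2$, which gives

$$m=\frac1{U_*}+\frac12(\xi_1-X_*\xi_2)^2+\Big(\frac12-\frac1{U_*}\Big)(1-U_*\xi_2)^2+d\,\xi_2^2. \tag{3.2}$$

Let $y_3$ be the iterate and $z_+$ the trial point. Apply $G^J$ to $y_1,y_2,y_3,z_+$ and let $J\to\infty$. The point $z_*$ moves with them. The number $d$, the values $\lambda_i(z_+)$, distances in the $z$-plane, and differences of $F$ or $U$ do not change. By (3.2), $m$ is eventually strictly convex, with minimum $1/U_*+d/U_*^2+O(U_*^{-4})$. Moreover,

$$\begin{gathered}U_*^2[m(z)-\min m]\to|z-z_*|^2\quad(z=y_3,z_+),\qquad U_*^2[f(y_3)-f(z_+)]\to F(y_3)-F(z_+),\\ \nabla_\xi m(y_3)\to(0,\,U_*-U_3),\qquad \|\nabla_\xi^2m\|/U_*^2\to1.\end{gathered} \tag{3.3}$$

*The weights.* The $\xi_2$-coordinates of $y_i$ and $z_+$ differ by $O(U_*^{-2})$, and so

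$$U_*^2\,\omega(y_i)\to|w_i|,\qquad\text{where } w_i=\lambda_i(z_+)(X_i-X_+)^2. \tag{3.4}$$

For a fixed point $(t,0)$, let $L_t$ be its univariate Lagrange polynomial on $\{-4r,-r,2r\}$, and consider the quadratic form $Q(X,U)=U^2L_t(X/U)$. We have $\ell_{(t,0)}=U^{-2}[Q(X,U)-\sum_i\lambda_iQ(X_i,U_i)]$, and hence

$$\ell_{(t,0)}(z_+)=-U_+^{-2}\sum_i\lambda_i(z_+)\,Q(X_i-X_+,U_i-U_+).$$

The coefficient of $X^2$ in $t^2Q$ is $\frac89$, $-\frac19$ or $\frac29$, and the other coefficients are $O(r)$. Thus

$$\limsup_{J\to\infty} U_*^2\,\omega((t,0))\le\tfrac89|w_1+w_2+w_3|+O(r). \tag{3.5}$$

*The cycle.* For a small $h>0$, let

$$z_1=(-h^2,0),\qquad z_2=(0,-h^6),\qquad z_3=(-h^3,h^2),$$

so that $Gz_1=(0,1-h^2)$, $Gz_2=(-h^6,1)$ and $Gz_3=(h^2,1-h^3)$. Consider the following three iterations, where $\sim$ denotes componentwise asymptotic equivalence as $h\to0$.

| | first | second | third |
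|---|---|---|---|
| $(y_1,y_2,y_3)$ | $(z_1,z_2,z_3)$ | $(z_1,z_2,Gz_1)$ | $(z_1,Gz_1,Gz_2)$ |
| $z_+$ | $Gz_1$ | $Gz_2$ | $Gz_3$ |
| $z_*$ | $(0,1)+O(h^2)$ | $(0,1)$ | $(h^2,1)+O(h^4)$ |
| $\lvert y_3-z_*\rvert^2$ | $\sim1$ | $h^4$ | $\sim h^4$ |
| $F(y_3)-F(z_+)$ | $\sim1$ | $\sim h^4$ | $\sim2h^2$ |
| $(\lambda_i(z_+))$ | $h^{-2}(-h,h-1,1)+O(1)$ | $\sim(h^4,-h^2,1)$ | $\sim(-1,h^{-2},-h^{-2})$ |
| $(w_i)$ | $h^{-2}(-h,h-1,1)+O(1)$ | $\sim(h^4,-h^2,h^4)$ | $\sim(-1,h^4,-h^2)$ |
| largest $\lvert w_i\rvert$ at | $z_3$ | $z_2$ | $z_1$ |

The entries for $z_*$ are obtained as follows. The first triangle, divided by $h^2$, has a nondegenerate limit, so $(a_0,b_0)=O(h^2)$. For the second, $E=2ab$. For the third, the equations $E(y_i)=0$ give $b_0=h^2(1-h^2)(1-b_0)$ and $a_0=-h^2b_0/(1-h^2)$. The $\lambda_i$ solve $\sum\lambda_i=1$ and $\sum\lambda_iy_i=z_+$, and the other entries follow by substitution.

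In each column, as $h\to0$,

$$|z_+-z_*|=o(|y_3-z_*|),\qquad U_*-U_3\sim|y_3-z_*|,\qquad \Big|\sum_iw_i\Big|\le(1+o(1))\max_i|w_i|.$$

We now fix $h$ small, then $r$ small, and then $J_0$ large. By (3.3), the images of the three iterations under $G^J$, for every $J\ge J_0$, satisfy (3.1) and

$$\rho_k\ge\eta,\qquad m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm C}\frac{\|g_k\|^2}{\|H_k\|},\qquad\|x_k^+-x_k\|\le\Delta_0,\qquad\|g_k\|\ge\tfrac12h^2.$$

In particular, (2.1) holds. By (3.4) and (3.5), Step 4a removes the point shown in the last row of the table. The three iterations therefore turn $G^J\{z_1,z_2,z_3\}$ into $G^{J+1}\{z_1,z_2,z_3\}$ and move the iterate from $G^Jz_3$ to $G^{J+1}z_3$.

Starting with $J=J_0$, we obtain $x_k\to0$ and $\|H_k\|=O(k^2)$. Finally, multiplying $f$ by $2\epsilon_0/h^2$ ensures that $\|g_k\|\ge\epsilon_0$ and preserves all other requirements, so that no restart occurs. □

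### 3.2 Example 2

The Hessians of Example 1 grow too fast for (1.1) to hold. To slow their growth, we now insert logarithmically many self-correcting iterations between consecutive successes.

**Theorem 3.2** *Let $n\ge3$. There is an analytic, strongly convex function $f$ with Lipschitz gradient that has the following property. For every nondecreasing sequence $M_k\ge2$ with $\sum_k1/(M_k\log M_k)<\infty$, there exist a poised starting set and a run of Algorithm 1 without restarts, using only Steps 4a and 4c, such that $\|H_k\|=o(M_k)$ and the iterates converge to a non-stationary point.*

**Proof.** All our trial points will satisfy

$$m_k(x_k)-m_k(x_k^+)\ge\|g_k\|^2/\|H_k\|. \tag{3.6}$$

This implies (2.1) and is invariant under scaling of $f$ and of $\xi$. We may therefore assume that $\Delta_0=3$ and $\epsilon_0=\frac12$. Let

$$f=q+\varphi,\qquad q(\xi)=\xi_3+\tfrac7{15}\|\xi\|^2,\qquad\varphi(\xi)=\tfrac1{20}\sin(\pi\xi_1).$$

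This function has a bounded Hessian, is strongly convex because $\pi^2/20<14/15$, and satisfies $\nabla f(0)\neq0$. Fix $K\ge10$ with $K^2>3\Lambda$.

*The step lengths.* Separating the cases $M_k\ge k^2$ and $M_k<k^2$ shows that $\sum_{k\ge2}1/(M_k\log k)<\infty$. For $j\ge1$, let

$$k_j=\lfloor j\log j/(5\log K)\rfloor,\qquad u_j=1/M_{k_j}.$$

Since $k_j-k_{j-1}$ and $\log k_j$ are both of order $\log j$, grouping the terms with $k_{j-1}<k\le k_j$ yields $\sum_ju_j<\infty$. Choose positive $\tau_j\uparrow\infty$ with $\sum_j\tau_ju_j<\infty$, and set

$$s_j=\sum_{i\ge1}\tau_iu_i\,\frac{i}{(i+j)^2}.$$

Then $\sum_js_j\le\sum_i\tau_iu_i$ and $j^2/(j+1)^2\le s_{j+1}/s_j\le1$. The terms with $j/2\le i\le j$ give $s_j\ge\tau_{\lceil j/2\rceil}u_j/16$. Hence

$$\sum_js_j<\infty,\qquad s_{j+1}/s_j\to1,\qquad1/s_j=o(M_{k_j}). \tag{3.7}$$

The successive distinct iterates will be

$$c_j=\Big((-1)^js_j,\ s_j,\ t_j,\ 0,\dots,0\Big),\qquad t_j=6\sum_{i\ge j}s_i,$$

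which converge to the origin.

*The model.* Every interpolation set has the form $\mathcal P\cup\{c,y\}$, where $c$ is the iterate and

$$\mathcal P=\{\pm e_i\}\cup\{e_i+e_l:\ i<l,\ (i,l)\ne(1,2)\}.$$

Note that $\varphi=0$ on $\mathcal P$. The quadratics vanishing on $\mathcal P$ are spanned by

$$Z=\xi_1\xi_2\qquad\text{and}\qquad R=1-\|\xi\|^2+\sum_{i<l,\ (i,l)\ne(1,2)}\xi_i\xi_l.$$

For $a\in\mathcal P$, the following polynomial $L_a$ equals one at $a$ and vanishes at the origin and on $\mathcal P\setminus\{a\}$:

$$L_{e_i+e_l}=\xi_i\xi_l,\qquad L_{-e_i}=\tfrac12\xi_i(\xi_i-1),\qquad L_{e_i}=\tfrac12\xi_i(\xi_i+1)-\sum_{l:\,e_i+e_l\in\mathcal P}\xi_i\xi_l.$$

For any function $u$, write $\bar u=u-u(c)R/R(c)$. The set $\mathcal P\cup\{c,y\}$ is poised if $\bar Z(y)\ne0$, and then

$$\ell_y=\frac{\bar Z}{\bar Z(y)},\qquad\ell_a=\bar L_a-\bar L_a(y)\ell_y,\qquad m=q+\frac{\varphi(c)}{R(c)}R+\alpha\bar Z,\qquad\alpha=\frac{\bar\varphi(y)}{\bar Z(y)}. \tag{3.8}$$

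We describe *cycle* $j$, which starts with $c=c_j$ and $y=c_{j-1}$. Write $s=s_j$ and $\sigma=(-1)^j$. All asymptotic statements refer to $j\to\infty$ and are uniform within the cycle. We shall always have $|\alpha|\to\infty$ and $\alpha s=O(1)$, so that (3.8) gives

$$g=e_3+\alpha s(e_1+\sigma e_2)+o(1),\qquad\|H\|\sim|\alpha|. \tag{3.9}$$

Thus no restart occurs. All points used lie within distance 3 of $c$, so the trial points are in the trust region and $\mathcal F_k$ is empty.

*First phase: slow self-correction.* Let $r_i=K^is$ and $I=\lfloor\log(1/s)/(4\log K)\rfloor$, so that $s^{3/4}/K<r_I\le s^{3/4}$. Put

$$y_0=c_{j-1},\qquad y_i=\big(r_i,\ (-1)^ir_i,\ t_j,\ 0,\dots,0\big)\quad(1\le i\le I).$$

We have $\bar\varphi(y_0)\sim-\frac\pi{10}\sigma s$ and $\bar Z(y_0)\sim-2\sigma s^2$. For $i\ge1$,

$$\bar\varphi(y_i)\sim\tfrac\pi{20}(r_i-\sigma s),\qquad\bar Z(y_i)\sim(-1)^ir_i^2-\sigma s^2.$$

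Since $K\ge10$, the coefficient $\alpha_i$ corresponding to $y=y_i$ satisfies

$$\tfrac18\le(-1)^i\alpha_ir_i\le\tfrac15\qquad(0\le i\le I).$$

By (3.9), the right-hand side of (3.6) is then at most $9r_i$.

When $y=y_i$ with $i<I$, we take $y_{i+1}$ as trial point. The model decrease is $-\alpha_i\bar Z(y_{i+1})+o(r_i)\ge12r_i$, so (3.6) holds. The iteration is unsuccessful because $f(y_{i+1})-f(c)\sim\frac\pi{20}(r_{i+1}-\sigma s)>0$. By (3.8),

$$K^2/3\le|\ell_{y_i}(y_{i+1})|\le2K^2,\qquad\ell_a(y_{i+1})=o(1)\quad(a\in\mathcal P).$$

Hence $\mathcal C_k=\{y_i\}$, and Step 4c replaces $y_i$ by $y_{i+1}$.

*Second phase: a long unsuccessful step.* When $y=y_I$, we take the trial point

$$b_j=(\tfrac12,\,-\sigma s/10,\,-2,\,0,\dots,0),$$

which tends to $b=(\frac12,0,-2,0,\dots,0)$. Here $\bar Z(b_j)\sim-\sigma s/20$, so that $\alpha_I\bar Z(b_j)=O(s^{1/4})$. The model decrease therefore tends to $-q(b)=1/60$, and (3.6) holds. The iteration is unsuccessful because $f(b_j)-f(c)\to1/30$.

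Since $\bar Z(y_I)=O(s^{3/2})$, we have $|\ell_{y_I}(b_j)|\to\infty$, while (3.8) gives $\ell_a(b_j)=o(|\ell_{y_I}(b_j)|)$ for $a\in\mathcal P$. Thus $y_I$ is the point of largest weight in $\mathcal C_k$, and Step 4c replaces it by $b_j$.

*Third phase: a short successful step.* When $y=b_j$, we have $\alpha\sim-\sigma/s$, and (3.9) gives $\|g\|^2/\|H\|\sim3s$. We take $c_{j+1}$ as trial point. Then

$$c_{j+1}-c=-2\sigma s\,e_1-6s\,e_3+o(s),\qquad\bar Z(c_{j+1})\sim-2\sigma s^2.$$

The model decreases by $4s+o(s)$ and $f$ decreases by $(6+\sigma\pi/10)s+o(s)$. So (3.6) holds and $\rho_k>1$.

To find the point removed, note that $\ell_{b_j}(c_{j+1})\sim40s$ and $\|b\|^2=17/4$, whence $\omega(b_j)\sim170s$. The nonzero values of $L_a(b)$ are

$$\tfrac{11}8,\ -\tfrac18,\ 2,\ 3,\ -1\qquad\text{for}\qquad a=e_1,\ -e_1,\ e_3,\ -e_3,\ e_1+e_3,$$

so that $\|a\|^2|L_a(b)|\le3$ for all $a\in\mathcal P$. Also $\bar L_a(c_{j+1})=\nabla L_a(0)^T(c_{j+1}-c)+o(s)$, which gives $\|a\|^2|\bar L_a(c_{j+1})|\le3s+o(s)$. By (3.8),

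$$\omega(a)\le(3+3\cdot40)s+o(s)=123s+o(s).$$

Finally, $\omega(c)=O(s^2)$ because the Lagrange polynomials sum to one. Step 4a therefore removes $b_j$ and leaves $\mathcal P\cup\{c_{j+1},c_j\}$, which starts cycle $j+1$.

*Growth of the Hessians.* Begin the run with a cycle $j_0$ so large that all the above estimates hold from then on and $\sum_{j\ge j_0}s_j\le1$. By the arithmetic-geometric mean inequality, the number of iterations preceding cycle $j$ is at least

$$\frac1{4\log K}\sum_{i=j_0}^{j-1}\log\frac1{s_i}\ \ge\ \frac{(j-j_0)\log(j-j_0)}{4\log K},$$

which exceeds $k_j$ for large $j$. Every iteration $k$ of cycle $j$ then has $M_k\ge M_{k_j}$ and $\|H_k\|\le2/s_j$. The conclusion follows from (3.7). □

Taking $M_k=(k+3)\log(k+3)$ shows that the classical condition (1.1) does not ensure convergence.

If $\kappa_{\rm C}\le0.03$, this run can also be entered from a set whose conditioning does not deteriorate with $j_0$. Start from $\mathcal P\cup\{c_{j_0},y\}$ with $y=D(e_1+e_2)$, where $D>3\beta$ is an integer. The first model is $q+o(1)$, so $b_{j_0}$ satisfies (2.1), because $\frac{15}{29}\kappa_{\rm C}<\frac1{60}$. Step 4b replaces $y$ by $b_{j_0}$, and the third phase begins.

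## 4 The duration of self-correction

We now show that the delays in Example 2 are of the largest possible order. We use the following assumptions.

**A1:** $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**A2:** $f$ is bounded below on $\mathbb R^n$.

**A3:** there are constants $\Delta_{\max}$ and $\gamma_3\ge1$ such that $\Delta_k\le\Delta_{\max}$ for all $k$, and $\Delta_{k+1}\le\gamma_3\Delta_k$ in Step 4a.

Since $m_k(x_k)=f(x_k)$, every unsuccessful iteration satisfies

$$f(x_k^+)-m_k(x_k^+)>(1-\eta)\,[m_k(x_k)-m_k(x_k^+)]. \tag{4.1}$$

Our first lemma is a version of Lemma 5.2 in Scheinberg and Toint (2009).

**Lemma 4.1** *Suppose that A1 holds. There is a constant $\kappa\in(0,1]$, depending only on $n,L,\eta,\kappa_{\rm C},\beta$ and $\Lambda$, such that $\Delta_k\ge\kappa\epsilon_i/(1+\|H_k\|)$ whenever Step 4d is executed.*

**Proof.** We may assume that $\Delta_k\le\epsilon_i$, in which case $\mathcal F_k=\mathcal C_k=\emptyset$. Let $T$ be the first-order Taylor polynomial of $f$ at $x_k$. Then

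$$m_k-T=\sum_{y\in\mathcal Y_k\setminus\{x_k\}}[f(y)-T(y)]\,\ell_y, \tag{4.2}$$

and so $|f(x_k^+)-m_k(x_k^+)|\le\frac12L(1+p\Lambda\beta^2)\Delta_k^2$. By (2.1) and (4.1), either $\Delta_k\ge\|g_k\|/(1+\|H_k\|)$ or $\frac12L(1+p\Lambda\beta^2)\Delta_k\ge(1-\eta)\kappa_{\rm C}\|g_k\|$. It remains to note that $\|g_k\|\ge\epsilon_i$ after Step 1. □

Scheinberg and Toint prove that a string of iterations of type 4c is finite by observing that each multiplies the interpolation determinant by more than $\Lambda$ in absolute value. The resulting bound depends on the initial determinant, which Step 4b can make arbitrarily small. We remove this dependence by applying their argument to a different determinant, built from the models that have failed.

**Lemma 4.2** *Consider consecutive iterations of type 4c without restart, with common iterate $x$ and radius $\Delta$. Let $\|\cdot\|_{\mathcal B}$ be the supremum norm on $\mathcal B=\mathcal B(x,\Delta)$, and let $N_k=\|m_k-f(x)\|_{\mathcal B}$. Suppose that, for some $\Gamma\ge2$, all these iterations satisfy*

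$$\|f-f(x)\|_{\mathcal B}\le\Gamma N_k\qquad\text{and}\qquad N_k\le\Gamma\,|f(x_k^+)-m_k(x_k^+)|. \tag{4.3}$$

*Then their number is at most $C\log\Gamma$, where $C$ depends only on $n$ and $\Lambda$.*

**Proof.** View the interpolation set as a list in which each iteration overwrites one position. Let $T_\nu$ be the supremum of the lengths of blocks of consecutive iterations, among those considered, that overwrite at most $\nu$ distinct positions. Then $T_0=0$, and we must bound $T_p$.

Suppose that $T_{\nu-1}$ is finite and put $\tau=T_{\nu-1}+1$. Take a finite block of more than $2\tau$ iterations that overwrites at most $\nu$ positions, and number its iterations from zero. Any $\tau$ consecutive iterations of the block overwrite all $\nu$ positions. Let $\mathcal S$ be the set of points in the other positions. Let $m_*$ be a model of the block for which $N_k$ takes its least value $N_*$.

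For $t\ge\tau$, the points $z_1,\dots,z_\nu$ of $\mathcal Y_t\setminus\mathcal S$ are the trial points of iterations $k_1<\dots<k_\nu$ in $[t-\tau,t-1]$. In particular, they lie in $\mathcal B$. As $m_{k_i}$ interpolates $f$ at $z_j$ for $j<i$, the matrix

$$E_{ij}=\frac{m_{k_i}(z_j)-f(z_j)}{N_{k_i}}$$

is triangular. By (4.3), $|E_{ij}|\le2\Gamma$ and $|\det E|\ge\Gamma^{-\nu}$.

Let $\Theta=2\nu\,\nu!\,(2\Gamma^2)^\nu$. We claim that, for some $t\in[\tau,2\tau]$, there are quadratics $u_1,\dots,u_\nu$ vanishing on $\mathcal S$ such that

$$\|u_i\|_{\mathcal B}\le1+\Theta\qquad\text{and}\qquad|\det[u_i(z_j)]|\ge\tfrac12\Gamma^{-\nu}. \tag{4.4}$$

Suppose first that $N_t\le\Theta N_*$ for some $t\in[\tau,2\tau-1]$. Use this $t$ and take $u_i=(m_{k_i}-m_t)/N_{k_i}$. Then $u_i(z_j)=E_{ij}$, and (4.4) follows.

Otherwise, take $t=2\tau$ and $u_i=(m_{k_i}-m_*)/N_{k_i}$. Now $N_{k_i}>\Theta N_*$ for every $i$. Hence $\|u_i\|_{\mathcal B}\le2$ and

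$$|u_i(z_j)-E_{ij}|\le\frac{\|f-m_*\|_{\mathcal B}}{\Theta N_*}\le\frac{2\Gamma}\Theta.$$

Expanding the two determinants shows that they differ by at most $\nu\,\nu!\,(2\Gamma)^\nu/\Theta=\frac12\Gamma^{-\nu}$. This proves the claim.

We keep the $u_i$ fixed from iteration $t$ on, and let $z_j$ denote the current occupants of the $\nu$ positions. Since $u_i$ vanishes on $\mathcal S$,

$$u_i(x_k^+)=\sum_j\ell_{z_j}(x_k^+)\,u_i(z_j).$$

Replacing $z_j$ by $x_k^+$ therefore multiplies $|\det[u_i(z_j)]|$ by $|\ell_{z_j}(x_k^+)|>\Lambda$. The points remain in $\mathcal B$, so this quantity never exceeds $\nu!(1+\Theta)^\nu$. Consequently,

$$T_\nu\le2T_{\nu-1}+2+\frac{\log[2\,\nu!\,\Gamma^\nu(1+\Theta)^\nu]}{\log\Lambda}.$$

The last term is $O(\log\Gamma)$, and the result follows by induction on $\nu$. □

We can now count all the iterations between two restarts.

**Theorem 4.3** *Suppose that A1–A3 hold, and let $\epsilon\in(0,1]$ and $M\ge2$. Consider iterations $k_0,\dots,k_1$ without restart, during which $\epsilon_i\ge\epsilon$ and $1+\|H_k\|\le M$. Suppose that $S$ of them are successful. Then*

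*(i) at most $C\log(M/\epsilon)$ consecutive ones are of type 4c;*

*(ii) each successful one reduces $f$ by at least $\epsilon^2/(CM)$;*

*(iii) their total number is at most $C\,[S+\log(M/\epsilon)]\log(M/\epsilon)$.*

*Here $C$ depends only on $n$, $L$, $f(x_0)-\inf f$, $\Delta_{k_0}$ and the constants $\eta,\kappa_{\rm C},\beta,\Lambda,\gamma_1,\gamma_2,\gamma_3,\Delta_{\max}$. In particular, it does not depend on $\mathcal Y_{k_0}$.*

**Proof.** We verify (4.3). By A1, A2 and the monotonicity of $f(x_k)$, we have $\|\nabla f(x_k)\|^2\le2L[f(x_0)-\inf f]$. Thus $\|f-f(x)\|_{\mathcal B}=O(\Delta)$, while the odd part of the model shows that $N_k\ge\|g_k\|\Delta\ge\epsilon\Delta$. With $D=1+M\Delta_{\max}/\epsilon$, we also have $N_k\le D\|g_k\|\Delta$. Finally, (2.1) and (4.1) give

$$|f(x_k^+)-m_k(x_k^+)|\ge(1-\eta)\kappa_{\rm C}\|g_k\|\Delta/D.$$

Hence (4.3) holds with $\Gamma=O((M/\epsilon)^2)$, and Lemma 4.2 yields (i).

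Lemma 4.1 implies that $\Delta_k\ge\min[\Delta_{k_0},\gamma_1\kappa]\,\epsilon/M$ throughout. With (2.1), this proves (ii). With A3, it also shows that Step 4d is executed $O(S+\log(M/\epsilon))$ times.

In a string of iterations of types 4b and 4c, each iteration of type 4b reduces the number of points outside $\mathcal B(x,\beta\Delta)$, and no iteration increases it. The string thus consists of at most $p$ iterations of type 4b and at most $p+1$ strings of type 4c. Now (iii) follows from (i). □

The first phase of Example 2 shows that, for $n\ge3$ and fixed $\epsilon$, the order $\log M$ in (i) is attained. If the Hessians are uniformly bounded, (ii) and (iii) show that the model gradient falls below a small $\epsilon_0$ within $O(\epsilon_0^{-2}\log(1/\epsilon_0))$ iterations, however badly poised $\mathcal Y_0$ may be.

## 5 Global convergence

We first show that (1.2) forces the criticality test to be triggered again and again.

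**Lemma 5.1** *Suppose that A1–A3 hold and that $1+\|H_k\|\le M_k$ for all large $k$, where $M_k\ge2$ is nondecreasing and satisfies (1.2). Then the run has infinitely many restarts.*

**Proof.** Suppose that, from iteration $k_0$ on, the bound on $H_k$ holds and no restart occurs. The threshold $\epsilon_i$ is then constant. By Theorem 4.3(ii) and A2, the sum of $1/M_k$ over the successful iterations is finite.

For $j\ge1$, the iterations $k\ge k_0$ with $M_k<2^{j+1}$ form an initial segment of $\{k_0,k_0+1,\dots\}$. Let $n_j$ be their number and $S_j$ the number of successful ones. Exchanging the order of summation gives

$$\sum_{j\ge1}2^{-j}S_j\le\sum_{k\ge k_0\text{ successful}}\frac4{M_k}<\infty.$$

By Theorem 4.3(iii), $n_j\le C'j(S_j+j)$ with $C'$ independent of $j$. Therefore

$$\sum_{k\ge k_0}\frac1{M_k\log M_k}\le\sum_{j\ge1}\frac{n_j}{2^j\,j\log2}\le\frac{C'}{\log2}\sum_{j\ge1}\frac{S_j+j}{2^j}<\infty,$$

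which contradicts (1.2). □

The next lemma follows the proof of Theorem 5.8 in Scheinberg and Toint (2009). We add only the observation that it needs no assumption on the Hessians.

**Lemma 5.2** *Suppose that A1 and A2 hold and that the run has infinitely many restarts. Then $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$.*

**Proof.** Since $\epsilon_{i+1}\le\mu\epsilon_i$, we have $\epsilon_i\to0$. After a restart, (4.2) shows that $|m_k-T|\le\frac12p\Lambda L\epsilon_i^2$ on $\mathcal B(x_k,\epsilon_i)$. Taking odd and even parts about $x_k$ gives

$$\|g_k-\nabla f(x_k)\|\le\tfrac12p\Lambda L\epsilon_i,\qquad\|H_k\|\le p\Lambda L.$$

Suppose that $\|\nabla f(x_k)\|\ge2\zeta>0$ for all large $k$. After every sufficiently late restart, we then have $\|g_k\|\ge\zeta$ and $\Delta_k\ge\theta\zeta$.

If this model is used with a radius $\Delta$, its error at the trial point is $O(\epsilon_i\Delta+\Delta^2)$, and its decrease is at least $\kappa_{\rm C}\zeta\min[\zeta/(1+p\Lambda L),\Delta]$. By (4.1), there is a constant $\Delta_*\in(0,\theta\zeta]$ such that, for all large $i$, the iteration succeeds whenever $\Delta\le\Delta_*$.

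Once $\epsilon_i<\Delta_*$, every unsuccessful iteration between the restart and the next success has $x_k=v_i$ and $\Delta_k>\epsilon_i$. It is thus of type 4d and leaves the model unchanged. A success therefore occurs before the next restart, with radius at least $\gamma_1\Delta_*$, and it reduces $f$ by at least a fixed positive amount. This happens infinitely often, contradicting A2. □

Combining these lemmas with Example 2 gives the exact criterion.

**Theorem 5.3** *Let $M_k\ge2$ be nondecreasing, and fix any parameters for Algorithm 1. If (1.2) holds, then every run satisfying A1–A3 and $1+\|H_k\|\le M_k$ for all large $k$ has*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*If (1.2) fails and $n\ge3$, some run satisfying the same assumptions converges to a non-stationary point of an analytic strongly convex function.*

**Proof.** The first statement follows from Lemmas 5.1 and 5.2. For the second, apply Theorem 3.2 and keep the radius constant in Step 4a, so that A3 holds. Since $M_k\to\infty$ and $\|H_k\|=o(M_k)$, we have $1+\|H_k\|\le M_k$ for all large $k$. □

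## 6 Discussion

Self-correction prevents the radius from shrinking faster than the model's curvature requires, but it does not control that curvature. Example 1 shows that successful iterations alone can drive it to infinity. Example 2 and Theorem 4.3 show that, when it has size $M$, the worst-case delay between successes is of order $\log M$. This delay accounts for the difference between (1.1) and (1.2).

The analysis also provides a safeguard. Suppose that the loop of Step 1 is entered whenever $\|g_k\|<\epsilon_i$ or $\|H_k\|>1/\epsilon_i$, with $\epsilon_{i+1}=\mu\min[\epsilon_i,\|g_k\|]$. A run with finitely many restarts would then have bounded Hessians, which the proof of Lemma 5.1 excludes. The proof of Lemma 5.2 is unchanged, so its conclusion holds for this variant under A1–A3 alone.

Some questions remain open. We have not determined the exact growth condition for $n=2$, where (1.2) is sufficient and growth of order $k^2$ can cause failure. The steps of Example 2 use the freedom left by the Cauchy condition. Those of Example 1 achieve any prescribed fraction, less than one, of the optimal model decrease, but we do not know whether failure is possible with exact subproblem solutions. Finally, the constant obtained in Lemma 4.2 is exponential in $p$, and we do not know whether a polynomial one is possible.
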